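\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Minimum Input Theorem for Homogeneous Polysystems via Directed Hypergraph Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many inputs are needed to control a homogeneous polynomial system whose monomials are prescribed by a directed hypergraph. The weights are independent, and an input may act on several vertices. Let $n$ be the number of vertices and $\nu$ the size of a maximum matching between vertices and hyperedge tails. For odd degree, the minimum number of inputs is exactly $\max\{1,n-\nu\}$. This extends the minimum input theorem of Liu, Slotine and Barab\'asi from graphs to hypergraphs, with no restriction on feedback. For even degree, where the Lie rank condition does not imply controllability, at most one further input is needed for global controllability in arbitrary time, and it is sometimes necessary. For odd degree and a prescribed input pattern, we also prove that accessibility and the absence of dilations imply structural controllability under either of two additional conditions on a matching. Both allow any number of feedback hyperedges.
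\end{abstract}

\section{Introduction}
We consider the polynomial control system, or polysystem,
\begin{equation}\label{eq:system}
    \dot x=f(x)+Bu,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, and a drift $f$ that is homogeneous of degree $d\geq1$. The monomials of $f$ define a directed hypergraph: a term $x^\alpha$ in the equation for $\dot x_i$ is a hyperedge with tail $\alpha$ and head $i$. The system is \emph{strongly controllable} if any state can be steered to any other in any prescribed positive time. Often the hypergraph is known and its weights are not, and one asks how many independent signals it takes to control the network.

\begin{defn}[Minimum Number of Inputs]
For a directed hypergraph $\h$, let $m^*(\h)$ be the least $m$ such that \eqref{eq:system} is strongly controllable for some drift $f$ with hypergraph $\h$ and some $B\in\R^{n\times m}$.
\end{defn}

A \emph{matching} is a set of hyperedges with distinct heads and distinct tails. The tails may overlap. Let $\nu$ be the largest size of a matching in the hypergraph of $f$, and put
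\[
    m_0=\max\{1,n-\nu\}.
\]
For linear systems, the structural controllability theorem of \citet{lin} leads to the following basic result of network control.

\begin{thm}[\citealp{liu}]
If $d=1$, then $m^*(\h)=m_0$.
\end{thm}

For odd $d$, \citet{jk} characterized strong controllability by a Lie rank condition, and \citet{chen} turned this into a Kalman-type test for weighted hypergraphs. \citet{pickard23} introduced walks and dilations for directed hypergraphs. That paper states the analogue of Lin's theorem: a system of odd degree is structurally controllable exactly when all vertices are accessible and there is no dilation. Its sufficiency argument does not account for distinct monomials becoming linearly dependent on the controllable subspace. The later paper of \citet{pickard26} notes that the classical proofs do not carry over. It proves necessity, a lower bound on the number of inputs, and sufficiency when some accessible, dilation-free spanning subhypergraph has at most $n+1$ hyperedges, that is, at most one feedback hyperedge. For even $d$ it obtains strong accessibility, which is weaker than controllability; see \citet{melody} for obstructions in even degree. These results have been applied to non-uniform hypergraphs by \citet{delabays}.

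Our main result holds for every directed hypergraph with tails of a common size.

\begin{thm}\label{thm:main}
Let $\h$ be a directed hypergraph on $n$ vertices whose tails have size $d$.
\begin{enumerate}
    \item[(a)] If $d$ is odd, then $m^*(\h)=m_0$. For almost all weights and almost all $B\in\R^{n\times m_0}$, the system is strongly controllable.
    \item[(b)] If $d$ is even, then $m_0\leq m^*(\h)\leq m_0+1$. For almost all weights, some $B\in\R^{n\times(m_0+1)}$ makes the system strongly controllable. Both values of $m^*$ occur for every even $d$.
\end{enumerate}
\end{thm}

This count can be far below that of the linearization. Take $n/4$ disjoint copies of the drift with monomials $(x_1^3,\,x_2^3,\,x_1^2x_2,\,x_1x_2^2)$. Its Jacobian has rank at most $n/2$ everywhere, so a linear system with this Jacobian needs at least $n/2$ inputs. By Theorem~\ref{thm:main}, the polysystem needs one.

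Theorem~\ref{thm:main} rests on part (i) of a criterion for prescribed input patterns, whose terms are defined in Sections~\ref{sec:poly} and~\ref{sec:hyper}.

\begin{thm}\label{thm:pattern}
Suppose that the hypergraph of $(f,B)$ has a complete matching $\M$ and that one of the following holds:
\begin{enumerate}
    \item[(i)] the subhypergraph formed by $\M$ and the control hyperedges is accessible;
    \item[(ii)] the hypergraph is accessible, and the tails of $\M$ are linearly independent as exponent vectors.
\end{enumerate}
Then the rank condition holds for almost all weights. If $d$ is odd, the system is therefore strongly controllable for almost all weights.
\end{thm}

Part (i) implies the one-feedback theorem of \citet{pickard26}; see Corollary~\ref{cor:one}. Part (ii) reduces to Lin's theorem when $d=1$. We do not prove that accessibility and the absence of dilations suffice for every prescribed input pattern. Part (i) does show that, in odd degree, they always suffice after adding links from an existing input.

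Section~\ref{sec:poly} relates controllability to invariant subspaces, for both parities of $d$. Section~\ref{sec:hyper} defines the hypergraph structures. Theorems~\ref{thm:main} and~\ref{thm:pattern} are proved in Section~\ref{sec:main}, and Section~\ref{sec:alg} gives the resulting algorithms.

\section{Polynomial Systems}\label{sec:poly}

For odd degree we rely on the following theorem.

\begin{thm}[\citealp{jk}]\label{thm:jk}
For odd $d$, system \eqref{eq:system} is strongly controllable if and only if the Lie algebra generated by $f$ and the columns of $B$ has rank $n$ at every point.
\end{thm}

\subsection{The Controllable Subspace}
Write $F(x,u)=f(x)+Bu$ and define
\begin{equation}\label{eq:chain}
    \C_0=\{0\},\qquad \C_{l+1}=\operatorname{span}F(\C_l\times\R^m).
\end{equation}
These subspaces increase. Their limit $\C=\C_n$ is the smallest subspace that contains the columns of $B$ and satisfies $f(\C)\subseteq\C$. We say that the \emph{rank condition} holds if $\C=\R^n$.

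Let $\mathsf A$ be the symmetric $d$-linear map with $f(x)=\mathsf A(x,\dots,x)$. By polarization, $\C$ is spanned by the vectors obtained from the columns of $B$ by nested applications of $\mathsf A$, to depth at most $n$. It is thus the column space of the nonlinear controllability matrix of \citet{chen}. The entries of these finitely many vectors are polynomials over $\Q$ in the coefficients of $f$ and $B$. The next lemma collects standard consequences.

\begin{lemma}\label{lem:rank}
\begin{enumerate}
    \item[(a)] Fix the coefficients of $f$ and $B$ that are allowed to be nonzero. If the rank condition holds for one choice of their values, possibly including zeros, then it holds for almost all choices.
    \item[(b)] The rank condition is necessary for strong controllability.
    \item[(c)] Under the rank condition, the Lie algebra generated by $f$ and the columns of $B$ contains every constant vector field. For odd $d$, the system is then strongly controllable.
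\end{enumerate}
\end{lemma}

\begin{proof}
For (a), some $n\times n$ minor of the spanning vectors is a nonzero polynomial. For (b), trajectories that start at $0$ remain in $\C$. For (c), bracketing $f$ with a constant field $v$ a total of $d$ times gives the constant field $\pm d!\,f(v)$. The constant fields in the Lie algebra therefore form an $f$-invariant subspace, which contains $\C$. Now apply Theorem~\ref{thm:jk}.
\end{proof}

\subsection{Controllability in Even Degree}
For even $d$ the rank condition is not sufficient, as $\dot x_1=u$, $\dot x_2=x_1^d$ shows. One more input always closes the gap.

\begin{prop}\label{prop:even}
If $d$ is even and $(f,B)$ satisfies the rank condition, then there is a vector $p\in\R^n$ such that $(f,[B\ p])$ is strongly controllable.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:rank}(c), the fields $f+Bu$ with $u$ constant generate a Lie algebra of full rank. By the construction of \citet{krener}, there are then $n$ such fields $X_1,\dots,X_n$ for which the composition of flows
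\[
    \Phi(\tau)=e^{\tau_nX_n}\circ\dots\circ e^{\tau_1X_1}(0)
\]
has an invertible differential at some $\tau^*$ with positive entries. Take $p=\Phi(\tau^*)$.

Setting the new input to $-1/\varepsilon$ and the others to zero for time $\varepsilon$ applies the time-one map $\Psi_\varepsilon$ of the field $\varepsilon f-p$. Near $p$ this map depends smoothly on small $\varepsilon$, and $\Psi_0(x)=x-p$. By the implicit function theorem, the image of $\Psi_\varepsilon\circ\Phi$ near $\tau^*$ contains a ball around $0$ when $\varepsilon>0$ is small. So there is a $T$ such that each point of this ball is reachable from $0$ in time at most $T$.

If $x(t)$ is a trajectory and $\lambda>0$, then so is $\lambda x(\lambda^{d-1}t)$, with a rescaled input. Taking $\lambda$ large shows that every state is reachable from $0$ in arbitrarily short time. Since $d$ is even, $-x(-t)$ is also a trajectory. Hence every state can be steered to $0$ in arbitrarily short time. To join two states in a prescribed time, steer the first to $0$, wait there, and then steer to the second.
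\end{proof}

\section{Directed Hypergraphs}\label{sec:hyper}

\subsection{Definition}
We follow \citet{pickard23}, in the single-head form used by \citet{pickard26}.

\begin{defn}
The hypergraph of $(f,B)$ has state vertices $1,\dots,n$ and control vertices $u_1,\dots,u_m$. It has a \emph{state hyperedge} with tail $\alpha$ and head $i$ when $x^\alpha$ occurs in $f_i$. It has a \emph{control hyperedge} with tail $u_l$ and head $i$ when $B_{il}\neq0$. The corresponding coefficient is the \emph{weight} of the hyperedge.
\end{defn}

A tail is a multiset of vertices. We identify it with the exponent vector of a monomial in $z=(x,u)$. Different hyperedges have independent weights. The hypergraph is \emph{structurally controllable} if some choice of nonzero weights gives a strongly controllable system.

\subsection{Hypergraph Structures}

\begin{defn}[Complete Matching]
A matching, which may include control hyperedges, is \emph{complete} if every state vertex is one of its heads.
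\end{defn}

A \emph{dilation} is a set $S$ of state vertices whose incoming hyperedges have fewer than $|S|$ distinct tails. By Hall's theorem, a complete matching exists exactly when there is no dilation.

\begin{defn}[Spanning Walk]
A \emph{spanning walk} is a numbering of the state vertices together with one hyperedge into each vertex $k$, whose tail is either a control vertex or consists of state vertices smaller than $k$. A hypergraph is \emph{accessible} if it has a spanning walk.
\end{defn}

Both parts of Theorem~\ref{thm:pattern} use a spanning walk to place the all-ones vector $\one$ in $\C$.

\begin{lemma}\label{lem:one}
Suppose that the weights into each state vertex are nonnegative and sum to $1$. If the weights on a given spanning walk are sufficiently close to $1$, then $\one\in\C$.
\end{lemma}

\begin{proof}
The map $G(x)=F(x,\one)$ preserves both $\C$ and $[0,1]^n$, and it fixes $\one$. If the weights on the walk equal $1$, then the iterate $G^n$ is constant. For nearby weights, $G^n$ is therefore a contraction of $[0,1]^n$. Its iterates at $0$ lie in $\C$ and converge to $\one$.
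\end{proof}

\section{Minimum Inputs for Polysystems}\label{sec:main}

We first give the lower bounds. The main work is Theorem~\ref{thm:pattern}(i), which we prove by following a shortest linear relation on $\C$ backward through the dynamics.

\subsection{Necessary}

\begin{prop}\label{prop:lower}
For every $\h$ we have $m^*(\h)\geq m_0$. If $\nu<n$ and some tail whose monomial is a perfect square belongs to every maximum matching, then $m^*(\h)\geq m_0+1$.
\end{prop}

\begin{proof}
Let $A$ be the coefficient matrix of $f$, with one column for each monomial. A nonzero minor of $A$ yields a matching of the same size, so $\operatorname{rank}A\leq\nu$. Since $\C$ lies in the column space of $[A\ B]$, controllability requires $m\geq n-\nu$. It also requires $m\geq1$.

Now let $m=n-\nu$, and let $x^\alpha$ be a square as in the statement. Deleting its column from $[A\ B]$ leaves a matrix of rank at most $n-1$. If $\ell\neq0$ annihilates the remaining columns, then $\frac{d}{dt}(\ell\cdot x)$ is a constant multiple of $x^\alpha$. So $\ell\cdot x$ is monotone, in a direction that does not depend on the input.
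\end{proof}

\subsection{Shortest Identities on a Subspace}
In this subsection $V$ is a proper subspace of $\R^n$, and we regard $x_1,\dots,x_n$ as linear forms on $V$. Let $s$ be the least size of a linearly dependent set of these forms. A dependent set of exactly $s$ indices will be called a \emph{circuit}. Its linear relation is unique up to scale and has no zero coefficient. We assume here that $s\geq3$.

\begin{defn}[Tight Identity]
A \emph{tight identity} of degree $\Delta\geq1$ is an identity
\[
    c_1N_1+\dots+c_sN_s=0\quad\text{on }V,
\]
where all $c_k\neq0$ and the $N_k$ are monomials of degree $\Delta$ with pairwise disjoint supports $A_k\subseteq\{1,\dots,n\}$. The sets $A_k$ are its \emph{classes}. A \emph{transversal} is a circuit with one element in each class.
\end{defn}

The next lemma uses restriction to hyperplanes, a standard tool for depth-three identities \citep{saxena}. Nonlinear tight identities do exist. For $s=3$ they arise from the multinets of \citet{falk}.

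\begin{lemma}\label{lem:tight}
\begin{enumerate}
    \item[(a)] A nonzero polynomial that vanishes on $V$ has at least $s$ terms.
    \item[(b)] If it is homogeneous with exactly $s$ terms, then dividing by their greatest common monomial factor gives a tight identity.
    \item[(c)] In a tight identity, any $s-1$ or fewer elements from distinct classes lie in a transversal.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the following by induction on $r$, for any finite family of linear forms. If every set of at most $r$ forms is independent, then a nonzero polynomial expression in them that vanishes identically has at least $r+1$ terms. For $r=1$, this says that a product of nonzero forms is nonzero.

Let $r\geq2$. Divide the polynomial by its common monomial factor, and let $x_j$ be any variable that still occurs. The terms not containing $x_j$ form a nonzero polynomial that vanishes on the hyperplane $x_j=0$. On this hyperplane, every set of at most $r-1$ of the other forms is independent. So at least $r$ terms do not contain $x_j$. Hence there are at least $r+1$ terms, and in case of equality $x_j$ occurs in only one. Taking $r=s-1$ proves (a) and (b).

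For (c), extend the given elements to a choice from $s-1$ classes. On the common kernel of these forms in $V$, the remaining monomial vanishes, and so does one of its factors. That factor lies in the span of the chosen forms and completes a circuit.
\end{proof}

The following bound is the usual Wronskian argument for vanishing sums of polynomials \citep{brownawell}.

\begin{lemma}\label{lem:degree}
A tight identity has degree at most $n^2$.
\end{lemma}

\begin{proof}
The coordinates are pairwise nonproportional on $V$. On a generic affine line in $V$, they become polynomials of degree one with distinct roots. The $N_k$ then become pairwise coprime polynomials of degree $\Delta$, with at most $n$ distinct roots in total.

Take a minimal dependent subfamily of these polynomials, of size $q$, so that $3\leq q\leq s$. The Wronskian $W$ of any $q-1$ of its members is nonzero, has degree at most $(q-1)\Delta$, and is independent of that choice up to a nonzero constant. A root of multiplicity $\rho$ of any member is a root of $W$ of multiplicity at least $\rho-(q-2)$. Thus
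\[
    q\Delta-(q-2)n\leq(q-1)\Delta,
\]
and $\Delta\leq(q-2)n\leq n^2$.
\end{proof}

\subsection{Sufficient: Accessible Matchings}
Assume the hypothesis of Theorem~\ref{thm:pattern}(i). Number the state vertices by a spanning walk that uses only $\M$ and control hyperedges. Split them into three sets:
\begin{itemize}
    \item $D$ consists of the vertices matched to a control vertex;
    \item $I$ consists of the other vertices that receive a control hyperedge;
    \item $J$ consists of the remaining vertices.
\end{itemize}
For $k\notin D$, let $\alpha_k$ be the tail matched to $k$. These tails are distinct, and
\begin{equation}\label{eq:order}
    \text{if }k\in J,\text{ then every vertex of }\alpha_k\text{ is smaller than }k.
\end{equation}
For each $k\in D\cup I$, choose one incoming control hyperedge, with tail $u_{\iota(k)}$. For $k\in D$, choose the one in $\M$.

By Lemma~\ref{lem:rank}(a), it is enough to find one choice of weights that satisfies the rank condition. We take
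\[
    F_k(x,u)=\gamma_kx^{\alpha_k}+\beta_ku_{\iota(k)},\qquad \gamma_k=1-\beta_k,
\]
where terms with a zero coefficient are omitted. Here $\beta_k=1$ on $D$ and $\beta_k=0$ on $J$. On $I$, the $\beta_k\in(0,1)$ are algebraically independent over $\Q$ and close to $1$. By Lemma~\ref{lem:one}, $\one\in\C$.

Suppose for a contradiction that $\C\neq\R^n$, and define $s$ and circuits for $V=\C$. Since $\one\in\C$, we have $s\geq2$. Every $\ell\in\C^\perp$ annihilates $\one$, the columns of $B$, and $f(\C)$. Therefore
\begin{gather}
    \sum_k\ell_k=0,\qquad \sum_k\ell_k\beta_k=0,\label{eq:linear}\\
    \sum_{k\notin D}\ell_k\gamma_kx^{\alpha_k}=0\quad\text{on }\C.\label{eq:pull}
\end{gather}
No circuit is contained in $D$, because the rows of $B$ indexed by $D$ are independent. We now exclude each value of $s$.

\begin{lemma}\label{lem:s2}
$s\neq2$.
\end{lemma}

\begin{proof}
Suppose $s=2$, and let $a$ be the smallest vertex that lies in a circuit $\{a,b\}$. By \eqref{eq:linear}, $x_a=x_b$ on $\C$ and $\beta_a=\beta_b$. The two vertices are not both in $D$, so both are in $J$. Then \eqref{eq:pull} gives $x^{\alpha_a}=x^{\alpha_b}$ on $\C$. By \eqref{eq:order} and the choice of $a$, no variable of $x^{\alpha_a}$ is proportional on $\C$ to a different coordinate. Unique factorization gives $\alpha_a=\alpha_b$, a contradiction.
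\end{proof}

So $s\geq3$. For the relation of a circuit $S$, the polynomial in \eqref{eq:pull} has exactly $|S\setminus D|\geq1$ terms. Lemma~\ref{lem:tight} shows that $S\cap D=\emptyset$ and that \eqref{eq:pull} reduces to a tight identity
\begin{equation}\label{eq:own}
    \sum_{k\in S}\ell_k\gamma_kN_k=0,\qquad
    N_k=x^{\alpha_k}\big/\gcd(x^{\alpha_j}:j\in S).
\end{equation}

\begin{lemma}\label{lem:s3}
$s\neq3$.
\end{lemma}

\begin{proof}
Suppose $s=3$. Call a quotient of two coefficients in the relation of a circuit a \emph{ratio} of that circuit. Let $\mathcal G$ be the multiplicative group generated by $-1$, the numbers $\beta_i$ for $i\in I$, and their pairwise differences. We show that all ratios lie in $\mathcal G$.

Let $S=\{a,b,c\}$ be a circuit with relation $\ell$. If $S$ meets $I$, then $\beta$ is not constant on $S$. By \eqref{eq:linear}, $(\ell_a,\ell_b,\ell_c)$ is proportional to
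\[
    (\beta_b-\beta_c,\ \beta_c-\beta_a,\ \beta_a-\beta_b).
\]
These entries are nonzero, so the ratios of $S$ lie in $\mathcal G$.

For an arbitrary circuit $S$, choose a variable $x_j$ of $N_c$ and restrict \eqref{eq:own} to the hyperplane $x_j=0$ of $\C$. There $\ell_a\gamma_aN_a=-\ell_b\gamma_bN_b$, and no coordinate other than $x_j$ vanishes identically. By unique factorization, the factors $x_i$ of $N_a$ can be paired with the factors $x_{i'}$ of $N_b$ so that $x_{i'}=\kappa x_i$ on the hyperplane, with a constant $\kappa$ for each pair. Then $\{i,i',j\}$ is a transversal of \eqref{eq:own}, and $-\kappa$ is one of its ratios. Consequently,
\begin{equation}\label{eq:ratio}
    \frac{\ell_a\gamma_a}{\ell_b\gamma_b}
    \text{ is, up to sign, a product of ratios of transversals of \eqref{eq:own}.}
\end{equation}
If $S\subseteq J$, then $\gamma_a=\gamma_b=1$, and by \eqref{eq:order} each transversal has a smaller largest element than $S$. Induction on the largest element now shows that every ratio lies in $\mathcal G$.

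The same descent shows that a circuit with the least possible largest element meets $I$. Apply \eqref{eq:ratio} to it, with $a\in I$. We obtain $\gamma_a/\gamma_b\in\mathcal G$. But $\gamma_a=1-\beta_a$ is a prime of the polynomial ring $\Q[\beta_i:i\in I]$, and it divides neither $\gamma_b$ nor any generator of $\mathcal G$. This is a contradiction.
\end{proof}

For $s\geq4$, we show that tight identities can be pulled back through $f$ without loss of degree. Given a tight identity with classes $A_1,\dots,A_s$, let $U$ be their union. Each $j\in U$ lies in a circuit by Lemma~\ref{lem:tight}(c), so $j\notin D$. Write
\[
    x^{\alpha_j}=w\,x^{\mu_j}\quad(j\in U),\qquad w=\gcd(x^{\alpha_j}:j\in U).
\]
The monomials $x^{\mu_j}$ are distinct and have a common degree $e\geq1$.

\begin{lemma}\label{lem:pullback}
Let $s\geq4$. Substituting $f(x)$ for $x$ in a tight identity of degree $\Delta$ and cancelling $w^\Delta$ gives a tight identity of degree $e\Delta$. Its $k$th class is the union of the supports of the $\mu_j$ with $j\in A_k$.
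\end{lemma}

\begin{proof}
Since $f(\C)\subseteq\C$, the substitution $x_j\mapsto\gamma_jwx^{\mu_j}$ gives an identity on $\C$. We only need to show that $\mu_j$ and $\mu_{j'}$ have disjoint supports when $j$ and $j'$ are in different classes.

Fix a variable and let $y_j$ be its exponent in $x^{\mu_j}$. Since $s\geq4$, any three elements from distinct classes lie in a circuit. By the tightness of \eqref{eq:own} for that circuit, the smallest of their three values of $y$ occurs at least twice. In particular, if two of the values are positive, so is the third.

Suppose that $y$ is positive at an element of $A_1$ and at an element of $A_2$. Then it is positive on all of $A_3,\dots,A_s$. Using elements of $A_3$ and $A_4$, we see that it is also positive on all of $A_1$ and $A_2$. This contradicts the definition of $w$. The same argument applies to any two classes.
\end{proof}

\begin{lemma}\label{lem:s4}
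The case $s\geq4$ is impossible.
\end{lemma}

\begin{proof}
Start with the relation of a circuit, which is a tight identity of degree one, and apply Lemma~\ref{lem:pullback} repeatedly. By Lemma~\ref{lem:degree}, we have $e=1$ at all steps from some point on. Discard the earlier steps.

Choose a transversal $(k_1(0),\dots,k_s(0))$ of the first remaining identity. At step $r$, the monomial $x^{\mu_j}$ for $j=k_i(r)$ is a single variable; call it $x_{k_i(r+1)}$. The index $k_i(r)$ lies in the $i$th class of the $r$th identity, so $k_1(r),\dots,k_s(r)$ are distinct for each $r$. Let $\ell_1,\dots,\ell_s$ be the coefficients of the initial circuit. Repeated use of \eqref{eq:pull} gives
\begin{equation}\label{eq:walks}
    \sum_{i=1}^s\ell_i\Gamma_i(r)\,x_{k_i(r)}=0\quad\text{on }\C,
    \qquad \Gamma_i(r)=\prod_{0\leq q<r}\gamma_{k_i(q)}.
\end{equation}

Some tuple of indices repeats. After shifting the starting point, we may assume that $k_i(p)=k_i(0)$ for all $i$ and some $p\geq1$. The relation of a circuit is unique up to scale, so $\Gamma_i(p)$ does not depend on $i$. By algebraic independence, each vertex of $I$ occurs equally often in the $s$ closed walks $k_i(0),\dots,k_i(p-1)$. By \eqref{eq:order}, no closed walk stays in $J$. Hence some $v\in I$ lies on all $s$ walks. Choose times $r_j$ with $k_j(r_j)=v$.

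Evaluate \eqref{eq:walks} at $\one$ for two consecutive times and subtract. This gives
\[
    \sum_{i=1}^s\ell_i\,\beta_{k_i(r_j)}\Gamma_i(r_j)=0,\qquad j=1,\dots,s.
\]
The determinant of this system is a polynomial over $\Q$ in the $\beta_k$, $k\in I$. If we set all of these variables except $\beta_v$ to zero, the matrix becomes diagonal, because only the $j$th walk is at $v$ at time $r_j$. The diagonal entries are $\beta_v$ times powers of $1-\beta_v$. So the determinant is a nonzero polynomial, and it does not vanish at our weights. Hence $\ell=0$, a contradiction.
\end{proof}

Lemmas~\ref{lem:s2}, \ref{lem:s3} and~\ref{lem:s4} show that $\C=\R^n$. With Lemma~\ref{lem:rank}, this proves Theorem~\ref{thm:pattern}(i).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m_0$ inputs and join each to every state vertex. A maximum matching of $\h$ leaves $n-\nu$ vertices uncovered, and these can be matched to distinct inputs. The control hyperedges alone contain a spanning walk. By Theorem~\ref{thm:pattern}(i), the rank condition holds for almost all weights and almost all $B\in\R^{n\times m_0}$. The upper bounds now follow from Lemma~\ref{lem:rank}(c) for odd $d$ and from Proposition~\ref{prop:even} for even $d$. The lower bound is Proposition~\ref{prop:lower}.

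It remains to exhibit both values for even $d$. For the drift $(0,x_1^d)$, we have $m_0=1$, and $m^*=2$ by Proposition~\ref{prop:lower}. For the drift $(0,0,x_1x_2^{d-1})$, we have $m_0=2$. With $\dot x_1=u_1$ and $\dot x_2=u_2$, the curves $x_1$ and $x_2$ can be given any endpoints and any value of $\int_0^Tx_1x_2^{d-1}\,dt$. So $m^*=2$ here as well.
\end{proof}

We also recover the one-feedback theorem.

\begin{corol}[\citealp{pickard26}]\label{cor:one}
If the hypergraph of $(f,B)$ has an accessible, dilation-free spanning subhypergraph with at most $n+1$ hyperedges, then the rank condition holds for almost all weights.
\end{corol}

\begin{proof}
Keep only this subhypergraph, with generic weights. It consists of a complete matching and at most one further hyperedge. Theorem~\ref{thm:pattern}(i) applies directly unless this is a state hyperedge, with tail $\alpha$ say, that is used by the spanning walk.

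In that case, let $X$ be the set of vertices visited before the walk first uses the tail $\alpha$. Each tail used up to that point has a single head. Distinct monomials in a set of variables are independent on the corresponding coordinate subspace. Induction along the walk therefore gives $\R^X\subseteq\C$, and then the coefficient vector of $x^\alpha$ also lies in $\C$. Replacing $x^\alpha$ by a new input leaves $\C$ unchanged, and the resulting hypergraph satisfies (i).
\end{proof}

\subsection{Sufficient: Independent Tails}
For Theorem~\ref{thm:pattern}(ii), we show that the eigenvalues transverse to $\C$ at the point $\one$ do not depend on the weights. This is a nonlinear counterpart of the rank-one parameter arguments of \citet{corfmat}.

\begin{proof}[Proof of Theorem~\ref{thm:pattern}(ii)]
Number the vertices by a spanning walk. Let $\omega_k$ and $\alpha_k$ be the tails into $k$ in the walk and in $\M$. Either may be a control vertex. With $z=(x,u)$, put
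\[
    F_k(z)=z^{\omega_k}+t_kp_k(z),\qquad p_k(z)=z^{\alpha_k}-z^{\omega_k}.
\]
Write $\C(t)$ for the controllable subspace and $Z(t)=\C(t)\times\R^m$. By Lemma~\ref{lem:one}, there is an $\varepsilon>0$ such that $\one\in\C(t)$ for $t\in(0,\varepsilon)^n$. Call such a $t$ \emph{generic} if its entries are algebraically independent over $\Q$. We use the following observation.
\begin{itemize}
    \item[$(*)$] If $p_k$ does not vanish on $Z(t)$, then there is a point $z^*$ with $p_k(z^*)\neq0$ that remains in $Z(t)$ when $t_k$ alone is varied.
\end{itemize}
To see this, take the least $l$ for which $p_k$ does not vanish on $\C_l\times\R^m$. By \eqref{eq:chain}, the subspaces $\C_0,\dots,\C_l$ do not depend on $t_k$.

\emph{Step 1: for generic $t$, no two coordinates are proportional on $Z(t)$.}
Otherwise $x_a=x_b$ on $\C(t)$ for some $a\neq b$, since $\one\in\C(t)$. Choose $a$ as small as possible. This equality amounts to polynomial equations in $t$ over $\Q$, so it holds for every $t\in\R^n$. Hence $F_a=F_b$ on $Z(t)$ for every $t$. As $F_b$ does not involve $t_a$, and $F_a$ does not involve $t_b$, observation $(*)$ forces $p_a$ and $p_b$ to vanish on $Z(t)$. Thus $z^{\omega_a}=z^{\alpha_a}=z^{\alpha_b}$ there. The variables of $z^{\omega_a}$ are inputs or earlier states, so none is proportional to a different coordinate. Unique factorization gives $\alpha_a=\alpha_b$, a contradiction.

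It follows that $p_k$ vanishes on $Z(t)$ only if it is the zero polynomial.

\emph{Step 2: the transverse eigenvalues are zero.}
The matrix $M(t)=\partial_xF(\one,\one)$ preserves $\C(t)$. Let $\chi_t$ be its characteristic polynomial on $\R^n/\C(t)$. A basis of $\C(t)$ can be chosen from the polynomial spanning vectors, in the same way for all generic $t$. So the coefficients of $\chi_t$ are given by fixed rational functions over $\Q$.

Fix $k$ with $p_k\neq0$, take $z^*$ from $(*)$, and vary $t_k$ while keeping $t$ generic. Let $\mathbf e_k$ be the $k$th unit vector. There are a vector $v$ and a matrix $M_0$, both independent of $t_k$, with
\[
    \frac{F(z^*)}{p_k(z^*)}=v+t_k\mathbf e_k\in\C(t),\qquad
    M(t)=M_0+t_k\mathbf e_k\,\partial_xp_k(\one,\one).
\]
Hence $M(t)$ differs from the fixed matrix $M_0-v\,\partial_xp_k(\one,\one)$ by a map into $\C(t)$. It follows that $\chi_t$ divides the characteristic polynomial of this fixed matrix, and so takes finitely many values. Its coefficients are rational functions, so they do not depend on $t_k$.

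This holds for every $k$, trivially so if $p_k=0$. Thus $\chi_t$ is constant. As $t\to0$, the matrix $M(t)$ tends to a strictly lower triangular matrix. Every root of $\chi_t$ is therefore zero.

\emph{Step 3: conclusion.}
If $\C(t)\neq\R^n$ for generic $t$, then $M(t)$ is not surjective on the quotient. So $[M(t)\ B]$ has rank less than $n$. Its rows are $(1-t_k)\omega_k+t_k\alpha_k$. They are independent at $t=\one$ by hypothesis, and hence for generic $t$. This contradiction shows that $\C(t)=\R^n$, and Lemma~\ref{lem:rank} completes the proof.
\end{proof}

For example, if $d$ is odd and each equation $\dot x_i$ contains the term $x_i^d$, then accessibility alone implies structural controllability.

\section{Selecting the Inputs}\label{sec:alg}

\subsection{Maximum Matching and Search}
The proof of Theorem~\ref{thm:main} joins every input to every vertex. Theorem~\ref{thm:pattern}(i) allows a pattern with at most $n$ links, which Algorithm~\ref{alg:inputs} constructs.

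\begin{algorithm}[h]
\caption{Input Selection}\label{alg:inputs}
\begin{algorithmic}[1]
    \REQUIRE the hypergraph $\h$ of $f$, with hyperedge set $\E$
    \STATE Find a maximum matching $\M$ in the bipartite graph of distinct tails and heads
    \STATE Create $m_0=\max\{1,n-|\M|\}$ inputs
    \STATE Link the unmatched vertices to distinct inputs and mark them as visited
    \WHILE{some vertex is unvisited}
        \IF{a hyperedge of $\M$ has a fully visited tail and an unvisited head}
            \STATE Mark its head as visited
        \ELSE
            \STATE Link $u_1$ to any unvisited vertex and mark that vertex as visited
        \ENDIF
    \ENDWHILE
    \RETURN the links
\end{algorithmic}
\end{algorithm}

The links in line 3 complete the matching, and the order of visits is a spanning walk. So the output satisfies Theorem~\ref{thm:pattern}(i). For odd $d$, it is structurally controllable with the fewest possible inputs. For even $d$, it is structurally controllable once we add the input from Proposition~\ref{prop:even}, whose direction depends on the weights.

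Once the distinct tails are indexed, the matching takes $\mathcal O(\sqrt n\,(|\E|+n))$ time \citep{hopcroft}. The loop takes $\mathcal O(dn)$ time if each matched tail keeps a count of its unvisited vertices.

\subsection{Testing a Prescribed Pattern}
The hypothesis of Theorem~\ref{thm:pattern}(ii) can also be checked in polynomial time. Accessibility is tested by the hypergraph search of \citet{pickard23}. A complete matching with independent tails is a common independent set of size $n$ in two matroids on the hyperedges: the partition matroid of their heads and the linear matroid of their tails. Matroid intersection \citep{edmonds} finds such a set whenever one exists.

\end{document}
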